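# How Many Bits Does a Nested Belief Need? Limits of Particle Representations in Interactive POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The interactive particle filter approximates a belief nested to level $l$ by a tree with $N^l$ leaves, and so needs at least order $\epsilon^{-2l}$ particles for accuracy $\epsilon$. We determine how far any representation can improve on this size. A nested belief over a finite state space $S$ is stored first. It must then give the value of a finite-horizon interactive POMDP that is revealed later, to expected error $\epsilon$. We assume one frame per level, observation probabilities bounded away from zero, and a small independent random perturbation of the rewards at each nested level. The belief is arbitrary. For fixed $l$ and $|S|\ge3$, we show that $\Theta(\epsilon^{-(l+1-2/|S|)})$ bits are necessary and sufficient. For $|S|=2$ this holds up to a factor $\log^2(1/\epsilon)$. The size of the particle tree can therefore be reduced to roughly its square root, and no further. At a fixed small accuracy, the optimal size grows as $2^{\Theta(l^2)}$. The same bounds govern the memory that a filter must devote to its prior in a particular unperturbed interactive POMDP, over a specified class of priors.

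## 1. Introduction

An agent in an interactive POMDP (I-POMDP) has beliefs about the physical state, about another agent's beliefs, about that agent's beliefs about its own, and so on to a finite level $l$ (Gmytrasiewicz & Doshi, 2005). These beliefs are measures on spaces of measures, and an algorithm has to replace them by finite objects. The interactive particle filter (I-PF) of Doshi and Gmytrasiewicz (2009) does so by drawing $N$ particles from the prior, drawing $N$ more from the belief inside each particle, and continuing down the hierarchy.

This sample has two attractive properties: it exists for every prior, and it is drawn without reference to the rewards or to future observations. Its drawback is its size, $N^l$. Doshi and Gmytrasiewicz ask for a way to limit this growth, and suggest assigning geometrically fewer particles to deeper levels. They also leave open a general-purpose language for nested beliefs, and error bounds beyond the first level.

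In this article we ask how small *any* representation with these two properties can be. An exactly optimizing agent may change its action after an arbitrarily small change in its belief, so some protection against near ties is needed. We perturb the rewards of each nested level slightly and independently, and make no assumption on the belief. For finite-horizon problems with one frame per level and observation probabilities bounded away from zero, the least number of bits $B^*$ that gives a small expected value error $\epsilon$ satisfies

$$2^{l(l-1)/2}\,(c/\epsilon)^{\,l+1-2/|S|}\;\le\;B^*\;\le\;C^{\,l^2}\,(1/\epsilon)^{\,l+1-2/|S|}.$$

The constants do not depend on $l$ or $\epsilon$. When $|S|=2$ and $l\ge2$, the upper bound has an additional factor $\log^2(1/\epsilon)$.

Each level of nesting thus costs one power of $1/\epsilon$, where the I-PF pays two. The number of physical states changes the exponent by less than one. The factor $2^{l(l-1)/2}$ shows that, in the worst case, no bound on the branching of the particle tree that is independent of $l$ can maintain a fixed small accuracy. The lower bound needs only two actions and horizon one, so it is unrelated to the curse of history.

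The article is organized as follows. Section 2 discusses related work, and Section 3 reviews I-POMDPs. Section 4 states the bounds. Section 5 introduces a small example problem, which we use to prove the lower bound in Section 6. Section 7 gives the matching representation. Section 8 shows that the perturbations cannot be shared between levels, and transfers the bounds to filtering in an unperturbed I-POMDP. Section 9 discusses what remains open.

## 2. Related Work

Doshi and Gmytrasiewicz (2009) state an error bound of order $N^{-1/2}$ for singly nested beliefs. Behavioral equivalence methods merge models that act alike in a given problem (Zeng & Doshi, 2012). Such a reduction requires the problem to be known, whereas we store the belief first. Covering numbers of reachable beliefs measure the difficulty of single agent POMDPs (Hsu, Lee, & Rong, 2007). In game theory, Rubinstein (1989) showed that deep beliefs can determine behavior, and strategic topologies describe when two hierarchies behave alike in all games (Dekel, Fudenberg, & Morris, 2006; Chen, Di Tillio, Faingold, & Xiong, 2010). Ours is a quantitative, average-case question of the same kind.

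The closest mathematical result corresponds to $l=1$. A singly nested belief then acts like a mixture of halfspace indicators in dimension $d=|S|-1$. Building on Makovoz (1996), Siegel and Xu (2024) proved that the $L^2$ entropy numbers of such signed mixtures have order $n^{-1/2-1/(2d)}$. This agrees with our exponent at $l=1$, and we do not claim that exponent as new. Lemma 3 adapts their ridge function construction to obtain the pointwise control that our induction needs. Our contribution is the rate for $l\ge2$. For the related deep ReLU variation spaces, Nakhleh and Nowak (2026) inherit their entropy lower bound from the shallow case. Fathollah Pour and Ashtiani (2022) use noise between layers to bound covering numbers of compositions. Perturbing an otherwise worst-case input follows smoothed analysis (Spielman & Teng, 2004).

Our upper bound uses the telescoping sum of multilevel Monte Carlo (Heinrich, 2001; Giles, 2008). Similar decompositions bound the entropy of convex hulls (Carl, Kyrezi, & Pajor, 1999). Giles and Haji-Ali (2019) estimate a nested threshold probability at cost $O(\epsilon^{-2}\log^2(1/\epsilon))$ by concentrating samples near a known threshold. Syed and Wang (2023) obtain nearly $\epsilon^{-2}$ at any fixed depth for Lipschitz functions. Our lower bound excludes such sizes for $l\ge3$ when the thresholds are revealed after the belief is stored. Its last step is the standard argument for the index problem and random access codes (Kremer, Nisan, & Ron, 1999; Ambainis, Nayak, Ta-Shma, & Vazirani, 2002).

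## 3. Background: Finitely Nested I-POMDPs

Let $S=\{0,1,\dots,d\}$ with $d\ge1$, and let $\Delta(\cdot)$ denote Borel probability measures. The spaces of nested beliefs are

$$\mathcal B_0=\Delta(S),\qquad \mathcal B_k=\Delta(S\times\mathcal B_{k-1}).$$

The levels alternate between two agents, $i$ and $j$, with $i$ at level $l$. A *problem* $G$ gives each level $k=0,\dots,l$ one *frame*, which consists of action and observation sets, transition, observation and reward functions, and a discount factor in $(0,1]$. The horizon is common to all levels. A *model* is a belief together with a frame.

A level 0 model solves a POMDP. A level $k$ model solves the level $k-1$ models to predict the other agent, updates its belief by Bayes' rule, and maximizes its expected return. As in the I-PF, it chooses uniformly among its optimal actions.

Fix $\Lambda\ge2$, $T\ge1$ and $\eta\in(0,1]$. We write $\mathcal G$ for the class of problems with at most $\Lambda$ actions and observations per agent, horizon at most $T$, rewards in $[-1,1]$, and all observation probabilities at least $\eta$.

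### 3.1 Predictions and Behaviors

A *behavior* assigns a nonempty set of actions to each action-observation history of an agent that is shorter than the horizon. Let $\Pi_k$ be the finite set of behaviors at level $k$. Let $\pi_k(b)\in\Pi_k$ list the optimal actions of the model with initial belief $b$.

The other agent's current model is determined by its initial model and its history. Its initial belief therefore affects states, observations and rewards only through its behavior. Put $Z_0=S$ and $Z_k=S\times\Pi_{k-1}$. Define the *prediction* $x_k(b)\in\Delta(Z_k)$ by $x_0(b)=b$ and

$$x_k(b)=\text{the law of }(s,\pi_{k-1}(b'))\text{ when }(s,b')\sim b .$$

Then $\pi_k(b)=\mathrm{BR}_k(x_k(b))$, where $\mathrm{BR}_k(x)$ lists the optimal actions when the initial state and the other agent's behavior have law $x$. The optimal value $U(b)$ of $b\in\mathcal B_l$ is likewise a function of $x_l(b)$.

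### 3.2 Perturbed Rewards

**Definition 1** (Perturbation). *Fix $0<\delta\le1/4$, and designate a default action in each frame. For each level $k<l$, time $t$ and non-default action $a$, add a bonus $\xi_k(t,a)$ to the reward of taking $a$ at time $t$. The bonuses are independent and uniform on $[-\delta,\delta]$.*

All models at level $k$ share the bonuses $\xi_k$ and optimize exactly. The rewards at level $l$ are unchanged. For a fixed $G$, the prediction $x_k(b)$ depends only on $\xi_0,\dots,\xi_{k-1}$, and the map $\mathrm{BR}_k$ depends only on $\xi_k$.

**Lemma 1** (Stability). *There is $K\ge1$, depending only on $|S|,\Lambda,T,\eta,\delta$, such that for every $G\in\mathcal G$, every $k<l$ and all $x,y\in\Delta(Z_k)$,*

$$\Pr_{\xi_k}\big[\mathrm{BR}_k(x)\ne\mathrm{BR}_k(y)\big]\le K\|x-y\|_2 .$$

*Moreover, the value of each level $l$ policy is $K$-Lipschitz in the prediction, in the same norm.*

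*Proof.* Fix a history $h$ at time $t$. Given $z\in Z_k$ and the actions in $h$, the observations in $h$ have probability between $\eta^T$ and $1$. The posteriors $x^h,y^h$ on $Z_k$ therefore satisfy $\|x^h-y^h\|_1\le2\eta^{-T}\|x-y\|_1$.

The optimal return $Q_x(h,a)$ from taking $a$ after $h$ is a maximum, over continuation policies, of linear functions of $x^h$ with coefficients bounded by $2T$. Hence

$$|Q_x(h,a)-Q_y(h,a)|\le\rho:=4T\eta^{-T}\|x-y\|_1 .$$

The optimal actions at $h$ can differ only if $|Q_x(h,a)-Q_x(h,a')|\le2\rho$ for some $a\ne a'$. One of these actions, say $a$, has a bonus. With all other bonuses fixed, the difference is $\xi_k(t,a)$ plus a constant, so the event has probability at most $2\rho/\delta$.

Take a union bound over histories and pairs of actions, and use $\|\cdot\|_1\le|Z_k|^{1/2}\|\cdot\|_2$. All these counts are bounded independently of $k$ and $l$. Finally, the value of a level $l$ policy is linear in the prediction, with coefficients bounded by $T$. □

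## 4. The Size of a Nested Belief

**Definition 2** (Representation). *A $B$-bit representation consists of an encoder and a decoder. The encoder maps $b\in\mathcal B_l$ to a string of $B$ bits, without seeing $G$ or $\xi$. The decoder maps the string, $G$ and $\xi$ to a number $\widehat U$. They may share random coins, independent of their inputs. The representation has accuracy $\epsilon$ if*

$$\mathbb E\,|\widehat U-U(b)|\le\epsilon\qquad\text{for all }b\in\mathcal B_l\text{ and }G\in\mathcal G,$$

*where $U(b)$ is the value in the perturbed problem and the expectation is over $\xi$ and the coins. The least such $B$ is $B^*(l,\epsilon)$.*

The encoder and decoder may be arbitrary measurable maps. In particular, the encoder may know the belief exactly and use unlimited computation. Write

$$\alpha_k=k+1-\frac2{|S|},\qquad\text{so that}\qquad \alpha_1=\frac{2d}{d+1}.$$

**Proposition 1** (Lower Bound). *There is $c>0$, depending only on $|S|$ and $\delta$, such that for all $l\ge1$ and $0<\epsilon\le c$,*

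$$B^*(l,\epsilon)\ge2^{l(l-1)/2}(c/\epsilon)^{\alpha_l}.$$

*This holds even if accuracy is required only for problems with two actions and horizon one.*

**Proposition 2** (Upper Bound). *There is $C$, depending only on $|S|,\Lambda,T,\eta,\delta$, such that for all $l\ge1$ and $0<\epsilon\le1/2$,*

$$B^*(l,\epsilon)\le\begin{cases}C^{l^2}\epsilon^{-\alpha_l}&\text{if }|S|\ge3\text{ or }l=1,\\ C^{l^2}\epsilon^{-\alpha_l}\log_2^2(1/\epsilon)&\text{otherwise.}\end{cases}$$

The proofs give the same bounds if the decoder must instead return a policy with expected loss at most $\epsilon$.

## 5. Example: The Match-or-Mismatch Problem

Each agent makes one choice from $\{-1,+1\}$, with default action $-1$. There is a single, uninformative observation. Let $\chi(0)=-1$, and let $\chi(s)=1$ for $s\ne0$. Apart from its bonus, an agent at an intermediate level wants to match the other's action $a'$ when $\chi(s)=1$ and to mismatch it otherwise.

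Level 0 has a parameter $u\in[0,1]^{d-1}$. Put

$$\mu=\frac{\delta}{d(d+1)},\qquad I_r(s)=\mathbf 1[s=r]-\frac1{d+1},\qquad w_u(s)=I_d(s)-\mu\sum_{r=1}^{d-1}u_rI_r(s).$$

Then $|w_u|\le1$ and $w_u(d)\ge1/2$. Table 1 gives the rewards, with the bonus at level $k$ written as $-\tau_k$.

| Level | Action $-1$ | Action $+1$ |
|---|---|---|
| $0$ | $0$ | $w_u(s)-\tau_0$ |
| $1\le k<l$ | $0$ | $\chi(s)a'-\tau_k$ |
| $l$ | $\chi(s)a'$ | $\chi(s)a'$ |

Table 1: Perturbed rewards in the match-or-mismatch problem.

A representation must be accurate for every $u$, and so also for a random $u$. We take $\omega=(u,\tau_0,\dots,\tau_{l-1})$ uniform on the box $W=[0,1]^{d-1}\times[-\delta,\delta]^l$. With $\operatorname{sgn}0=0$, the expected action $\bar a_k$ of a level $k$ model is given by

$$F_0(p)=\sum_sp_sw_u(s),\qquad \bar a_k(b)=\operatorname{sgn}\big(F_k(b)-\tau_k\big),\qquad F_{k+1}(b)=\int\chi(s)\,\bar a_k(b')\,db(s,b'). \tag{1}$$

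The value is $U(b)=F_l(b)$. All these quantities are functions of $\omega$, and $F_k(b)$ does not depend on $\tau_k,\dots,\tau_{l-1}$.

The factor $\chi(s)$ allows a belief to subtract one model's action from another's. We call a function of $\omega$ a *level $k$ signal* if it equals $\int\bar a_{k-1}\,d\nu$ for a signed measure $\nu$ on $\mathcal B_{k-1}$ with total variation $\|\nu\|\le1/2$.

**Lemma 2** (Signed Mixtures). *Let $1\le k\le l$. If $\|\nu\|\le1$, then some $b\in\mathcal B_k$ has $F_k(b)=\int\bar a_{k-1}\,d\nu$ for all $\omega$. If $f$ is a level $k$ signal and $|o|\le1/2$ is a constant, then each of $o+f$ and $o-f$ equals $F_k(b)$ for some $b$.*

*Proof.* Pair the positive part of $\nu$ with state $1$ and the negative part with state $0$. Divide the remaining mass equally between $(0,b')$ and $(1,b')$ for any fixed $b'$. This proves the first claim.

Every level below $l$ has a belief whose action is $+1$ for all $\omega$. At level 0, take the point mass on state $d$. At each higher level, take the point mass on state $1$ and the preceding belief. Adding an atom of signed mass $o$ at this belief to $\pm\nu$ proves the second claim. □

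## 6. Lower Bound for Arbitrary Representations

We construct beliefs that contain many bits, each of which can be read from the value at suitable parameters.

**Definition 3** (Codebook). *An $(M,\lambda,\beta,\kappa)$-codebook at level $k$, with $0<\kappa\le1$, consists of:*

- *a set $\Sigma\subseteq\{-1,1\}^M$ with $|\Sigma|\ge2^{M/2}$;*
- *level $k$ signals $f_\sigma$, for $\sigma\in\Sigma$, with $|f_\sigma|\le\lambda$ everywhere;*
- *disjoint boxes $D_1,\dots,D_M\subseteq W$, each of probability $\beta/M$ and placing no constraint on $\tau_k,\dots,\tau_{l-1}$, such that $\sigma_qf_\sigma\ge\kappa\lambda$ on $D_q$.*

### 6.1 Singly Nested Beliefs

**Lemma 3.** *There are $\lambda_*,\beta_1,\kappa_1,c_1>0$, depending only on $d$ and $\delta$, such that for every $0<\lambda\le\lambda_*$ there is an $(M,\lambda,\beta_1,\kappa_1)$-codebook at level 1 with $M\ge c_1\lambda^{-\alpha_1}$.*

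*Proof.* **Coordinates.** To $v\in[-1,1]^{d-1}$ and $y\in[-d,d]$ associate the level 0 belief

$$p_r=\tfrac1{d+1}+\mu v_r\quad(1\le r<d),\qquad p_d=\tfrac1{d+1}+\mu^2y,$$

with the remaining mass on state $0$. This is a probability vector because $\mu(d-1)+\mu^2d\le1/(d+1)$. By Eq. 1, its expected action is $\operatorname{sgn}(y-\langle u,v\rangle-\vartheta)$, where $\vartheta=\tau_0/\mu^2$. The range of $\vartheta$ contains $[0,1]$. When $d=1$, the variables $u$ and $v$ are absent, and each sum over $\mathbf j$ below has one term.

**Construction.** Fix a smooth probability density $g$ supported in $[-1,1]^{d-1}$. Fix a smooth function $\varphi$, compactly supported in $(0,1)$, whose $d$th derivative $\psi$ equals $1$ on $[1/4,3/4]$. A smooth cutoff of $y^d/d!$ will do. Let $L\ge2$ be an integer constant and $m\ge1$ an integer, both chosen below.

Index $M=Lm^d$ signs by $\mathbf j\in\{0,\dots,m-1\}^{d-1}$ and $q\in\{0,\dots,Lm-1\}$. Put $u_{\mathbf j}=\mathbf j/m$, and define

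$$\Psi_{\mathbf j}(y)=\sum_q\sigma_{\mathbf j,q}\,\psi(y-q),\qquad \nu_\sigma(v,y)=-\frac{Lm}2\,g(v)\sum_{\mathbf j}\Psi_{\mathbf j}'\big(Lm(y-\langle u_{\mathbf j},v\rangle)\big).$$

The signed density $\nu_\sigma$ is supported in $[-1,1]^{d-1}\times[-d,d]$. Integrating first in $y$ gives

$$H_\sigma(u,\vartheta):=\iint\operatorname{sgn}(y-\langle u,v\rangle-\vartheta)\,\nu_\sigma\,dy\,dv=\sum_{\mathbf j}\int g(v)\,\Psi_{\mathbf j}\big(Lm(\vartheta+\langle u-u_{\mathbf j},v\rangle)\big)\,dv. \tag{2}$$

**One direction dominates.** Each term of Eq. 2 is at most $\|\psi\|_\infty$ in absolute value. Also, $\Psi_{\mathbf j}$ is the $d$th derivative of a function bounded by $\|\varphi\|_\infty$. Integrate by parts $d$ times, in a coordinate where $|u-u_{\mathbf j}|$ is largest. This bounds the term by $C_1(Lm\|u-u_{\mathbf j}\|_\infty)^{-d}$, where $C_1$ depends only on $g$ and $\varphi$.

Let $\mathbf j^*$ be an integer vector nearest to $mu$. For $\mathbf j\ne\mathbf j^*$ we have $m\|u-u_{\mathbf j}\|_\infty\ge\|\mathbf j-\mathbf j^*\|_\infty/2$. The terms with $\mathbf j\ne\mathbf j^*$ therefore total at most

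$$C_1(2/L)^d\sum_{\mathbf n\in\mathbb Z^{d-1}\setminus\{0\}}\|\mathbf n\|_\infty^{-d}.$$

The series converges, and we fix $L$ so that this bound is at most $1/2$. It follows that $|H_\sigma|\le C_2:=\|\psi\|_\infty+1/2$ everywhere.

Let $D_{\mathbf j,q}$ be the box on which

$$u-u_{\mathbf j}\in\big[0,\tfrac1{8dLm}\big]^{d-1}\qquad\text{and}\qquad Lm\vartheta-q\in\big[\tfrac38,\tfrac58\big].$$

On this box $\mathbf j^*=\mathbf j$, and the argument of $\Psi_{\mathbf j}$ in Eq. 2 stays in $q+[1/4,3/4]$. That term equals $\sigma_{\mathbf j,q}$, so $\sigma_{\mathbf j,q}H_\sigma\ge1/2$. The boxes are disjoint, and each has probability equal to a fixed constant times $m^{-d}$. Their total probability $\beta_1$ is thus independent of $m$.

**Total variation.** For uniformly random $\sigma$ and fixed $(v,y)$, the number $\nu_\sigma(v,y)$ is a sum of $m^{d-1}$ independent terms of mean zero and size $O(m)$. By the Cauchy–Schwarz inequality and the bounded support,

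$$\mathbb E\|\nu_\sigma\|\le C_3\,m^{(d+1)/2}.$$

Let $\Sigma$ consist of those $\sigma$ for which $\|\nu_\sigma\|\le2C_3m^{(d+1)/2}$. Markov's inequality gives $|\Sigma|\ge2^{M-1}\ge2^{M/2}$.

Finally, set

$$m=\big\lfloor(C_2/(4C_3\lambda))^{2/(d+1)}\big\rfloor,\qquad f_\sigma=(\lambda/C_2)H_\sigma .$$

For $\lambda\le\lambda_*:=C_2/(4C_3)$, we have $m\ge1$ and $M\ge c_1\lambda^{-2d/(d+1)}$. For $\sigma\in\Sigma$, the measure $(\lambda/C_2)\nu_\sigma$ has total variation at most $1/2$, so $f_\sigma$ is a signal. Definition 3 holds with $\kappa_1=1/(2C_2)$. □

### 6.2 Adding a Level

A signal of amplitude $\lambda$ affects an agent's action only if that agent is within $\lambda$ of indifference. We can therefore place order $1/\lambda$ agents with unrelated signals at different offsets, and let the threshold select one of them. Each agent is paired with an opposite agent, so that the unselected pairs cancel exactly.

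**Lemma 4.** *Let $1\le k<l$. If there is an $(M,\lambda,\beta,\kappa)$-codebook at level $k$ and $N=\delta/\lambda$ is an integer, then there is an $(NM,2\lambda,\beta\kappa,1)$-codebook at level $k+1$.*

*Proof.* Let $o_n=-\delta+(2n-1)\lambda$ for $n=1,\dots,N$. For $\boldsymbol\sigma=(\sigma^1,\dots,\sigma^N)\in\Sigma^N$, define

$$f_{\boldsymbol\sigma}=\lambda\sum_{n=1}^N\Big[\operatorname{sgn}(o_n+f_{\sigma^n}-\tau_k)-\operatorname{sgn}(o_n-f_{\sigma^n}-\tau_k)\Big]. \tag{3}$$

By Lemma 2, each sign in Eq. 3 is the expected action of a level $k$ belief. The absolute coefficients total $2N\lambda=2\delta\le1/2$. Hence $f_{\boldsymbol\sigma}$ is a level $k+1$ signal. Also $|\Sigma^N|\ge2^{NM/2}$.

The $n$th bracket is zero when $|\tau_k-o_n|>\lambda$. Its absolute value is at most $1$ when $|\tau_k-o_n|=\lambda$, and at most $2$ always. The offsets are $2\lambda$ apart, so $|f_{\boldsymbol\sigma}|\le2\lambda$ everywhere.

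Let $D_{n,q}=D_q\cap\{|\tau_k-o_n|<\kappa\lambda\}$. On this box, the $n$th bracket equals $2\sigma^n_q$ and all the others vanish. Thus $\sigma^n_qf_{\boldsymbol\sigma}=2\lambda$. The boxes are disjoint, and each has probability $(\beta/M)(\kappa\lambda/\delta)=\beta\kappa/(NM)$. □

The product $\beta\kappa$ is unchanged by this step, while the amplitude doubles. A belief deeper in the hierarchy may therefore use a smaller amplitude and hold more bits. This is the source of the factor $2^{l(l-1)/2}$.

### 6.3 Counting the Bits

**Lemma 5.** *Let $\Sigma\subseteq\{-1,1\}^M$ with $|\Sigma|\ge2^{M/2}$. Let $\omega$ have any law under which disjoint sets $D_1,\dots,D_M$ each have probability at least $\beta/M$. Suppose that functions $f_\sigma$ satisfy $\sigma_qf_\sigma\ge\Gamma>0$ on $D_q$. If every $\sigma\in\Sigma$ can be stored in $B$ bits, independently of $\omega$, so that $f_\sigma(\omega)$ is decoded with expected error at most $\beta\Gamma/20$, then $B\ge M/5$.*

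*Proof.* Draw $\sigma$ uniformly from $\Sigma$. Let $Y$ consist of the stored string and the shared coins. To guess $\sigma_q$ from $Y$, draw $\omega$ conditioned on $D_q$, and guess $+1$ exactly when the decoder's output is nonnegative. Let $e_q$ be the probability of a wrong guess.

A wrong guess means an error of at least $\Gamma$. Hence $\sum_q(\beta/M)\Gamma e_q\le\beta\Gamma/20$, and the average of the $e_q$ is at most $1/20$. Fano's inequality and concavity of the binary entropy $H_2$ give

$$H(\sigma\mid Y)\le\sum_qH_2(e_q)\le MH_2(1/20)<0.3M .$$

The coins are independent of $\sigma$, so $B\ge H(\sigma)-H(\sigma\mid Y)\ge M/5$. □

*Proof of Proposition 1.* Put $c_0=\beta_1\kappa_1$, and suppose that $\epsilon\le c_0\min(\delta,\lambda_*)/40$. Choose $\lambda_l\in[20\epsilon/c_0,\,40\epsilon/c_0]$ so that $\delta/\lambda_l$ is a power of two, and let $\lambda_k=2^{k-l}\lambda_l$.

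Apply Lemma 3 with amplitude $\lambda_1$, and then apply Lemma 4 for $k=1,\dots,l-1$. The result is a level $l$ codebook with amplitude $\lambda_l$, with $\beta\kappa=c_0$, and with

$$M\ge c_1\lambda_1^{-\alpha_1}\prod_{k=1}^{l-1}\frac\delta{\lambda_k}\ge c_1\,\delta^{l-1}\,2^{l(l-1)/2}\,\lambda_l^{-\alpha_l}.$$

By Lemma 2, each $f_\sigma$ is the value of a belief in $\mathcal B_l$. Since $\epsilon\le\beta\kappa\lambda_l/20$, Lemma 5 with $\Gamma=\kappa\lambda_l$ gives $B^*(l,\epsilon)\ge M/5$. As $\alpha_l\ge l$, the factor $c_1\delta^{l-1}/5$ can be absorbed into $c^{\alpha_l}$. □

For the policy version, let action $-1$ pay zero at level $l$. On $D_q$ the optimal action is then $\sigma_q$, and the other action loses at least $\kappa\lambda_l$. The proof of Lemma 5 applies with the chosen action as the guess.

### 6.4 Consequences for Particle Sets

Particles contain real numbers, so a bound on bits does not immediately bound their number. We consider a general *particle network*, with nodes at levels $0,\dots,l$ and one root at level $l$. A level 0 node holds a point of $\Delta(S)$. Every other node holds a list of particles, each consisting of a state, a pointer to a node one level down, and a weight. The weights in a list form a probability vector.

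A network defines a belief $\tilde b\in\mathcal B_l$. It may be irregular, and different branches may share nodes. The initial sample of the I-PF is a special case.

**Corollary 1.** *Let $\epsilon\le1/2$. Suppose that each $b\in\mathcal B_l$ is assigned a random network with at most $P$ particles, independently of $G$ and $\xi$, and that $\mathbb E|U(\tilde b)-U(b)|\le\epsilon$ for every $G\in\mathcal G$. Then*

$$C'P\big(l+\log_2(P/\epsilon)\big)\ge B^*(l,2\epsilon),$$

*where $C'$ does not depend on $l$, $P$ or $\epsilon$.*

*Proof.* Discard unreachable nodes. Round each weight vector and each level 0 belief to a dyadic probability vector within $\ell_1$ distance $\zeta$. Let $e_k$ be the largest expected $\ell_2$ change in the prediction of a level $k$ node.

By Lemma 1, $e_0\le\zeta$ and $e_k\le\zeta+\sqrt2Ke_{k-1}$. Thus $e_l\le(3K)^l\zeta$. With $\zeta=\epsilon/(K(3K)^l)$, the value changes by at most $\epsilon$ in expectation. The rounded network, including its pointers, occupies $O(P\log(P/\zeta))$ bits and has accuracy $2\epsilon$. □

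At a fixed small accuracy, Proposition 1 now gives $P\ge2^{\Omega(l^2)}$. A tree with at most $N$ particles in each list has $P\le lN^l$, so $N$ itself must be exponential in $l$. In particular, starting from a fixed $N$ and decreasing it with depth cannot be accurate for all priors and all $l$.

## 7. Multiresolution Particle Sets

The I-PF describes every sampled model in equal detail. Most models are far from indifference, however, and a rough description predicts their behavior correctly. We therefore store many rough descriptions, together with a few detailed ones that correct the bias.

### 7.1 Description

For an integer $r\ge0$, an *$r$-code* at level $k$ is a fixed-length random encoding of $b\in\mathcal B_k$ that does not use $G$ or $\xi$. Its decoder uses $G$ and $\xi_0,\dots,\xi_{k-1}$, and returns $\hat x\in\Delta(Z_k)$ with

$$\mathbb E\|\hat x-x_k(b)\|_2\le2^{-r}/K\qquad\text{for all }b\text{ and }G .$$

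Both $\hat x$ and $x_k(b)$ are independent of $\xi_k$. For $k<l$, Lemma 1 therefore gives

$$\Pr\big[\mathrm{BR}_k(\hat x)\ne\pi_k(b)\big]\le2^{-r}. \tag{4}$$

At level 0, we round $p_1,\dots,p_d$ down to multiples of $2^{-r-r_0}$, where $r_0=\lceil\log_2(2dK)\rceil$, and give the remainder to $p_0$. This is an $r$-code, and it determines the $(r-1)$-code.

Figure 1 gives the construction for $k\ge1$. There $\mathbf e_z$ is the unit vector of $z\in Z_k$, and the sample sizes $n_q$ are chosen in Section 7.3. For $q=0$, everything indexed by $q-1$ is omitted.

---

**Function** ENCODE$(b,k,r)$

1. $R\leftarrow r+\lceil\log_2(10K)\rceil$
2. **for** $q=0,\dots,R$, and $n_q$ times independently for each $q$, **do**
3. &emsp; Sample $(s,b')\sim b$
4. &emsp; Add the record $\langle s,\ \text{ENCODE}(b',k-1,q),\ \text{ENCODE}(b',k-1,q-1)\rangle$ to batch $q$

**Function** DECODE(batches, $k$)

1. **for all** records **do**
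2. &emsp; Decode its level $k-1$ codes, and apply $\mathrm{BR}_{k-1}$ to obtain $\hat\pi_q$ and $\hat\pi_{q-1}$
3. $\displaystyle\tilde x\leftarrow\sum_{q=0}^R\frac1{n_q}\sum_{\text{batch }q}\big(\mathbf e_{(s,\hat\pi_q)}-\mathbf e_{(s,\hat\pi_{q-1})}\big)$
4. **return** the Euclidean projection $\hat x$ of $\tilde x$ onto $\Delta(Z_k)$

---

Figure 1: Storing a nested belief at several resolutions. The encoder needs only samples from the nested prior.

### 7.2 Error Bound

**Lemma 6.** *Suppose that the codes used at level $k-1$ are $q$-codes, for $q=0,\dots,R$. Figure 1 defines an $r$-code at level $k$ whenever*

$$\sum_{q=0}^R\frac{2^{-q}}{n_q}\le10\cdot4^{-R}. \tag{5}$$

*Proof.* Condition on $\xi$. The expectations of the batches telescope, so $\mathbb E[\tilde x\mid\xi]=\mathbb E[\mathbf e_{(s,\hat\pi_R)}\mid\xi]$. This vector is within $\sqrt2\Pr[\hat\pi_R\ne\pi_{k-1}(b')\mid\xi]$ of $x_k(b)$. By Eq. 4, the distance has expectation at most $\sqrt2\cdot2^{-R}$.

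For $q\ge1$, Eq. 4 also shows that a summand in batch $q$ has expected squared norm

$$2\Pr[\hat\pi_q\ne\hat\pi_{q-1}]\le2\,(2^{-q}+2^{-q+1})=6\cdot2^{-q}.$$

For $q=0$, the squared norm is $1$. Given $\xi$, the summands are independent and their variances add. Averaging over $\xi$ and using Eq. 5, we obtain

$$\mathbb E\,\|\tilde x-\mathbb E[\tilde x\mid\xi]\|_2^2\le60\cdot4^{-R}.$$

Projection onto the simplex does not increase the distance to $x_k(b)$. Hence

$$\mathbb E\|\hat x-x_k(b)\|_2\le(\sqrt2+\sqrt{60})\,2^{-R}\le10\cdot2^{-R}\le2^{-r}/K. \qquad\square$$

### 7.3 Size and Computational Savings

*Proof of Proposition 2.* Put $\ell_k(r)=(r+1)^2$ if $|S|=2$ and $k\ge2$, and $\ell_k(r)=1$ otherwise. We construct $r$-codes at level $k$ of length at most $A_k2^{\alpha_kr}\ell_k(r)$, where $A_k\ge1$. The constants in $O(\cdot)$ do not depend on $k$ or $r$.

**Level 1.** Put

$$\rho=\frac{2R}{d+1},\qquad n=2^{\rho d}=2^{\alpha_1R},\qquad n_q=\big\lceil4^R\,2^{-q}\,2^{|q-\rho|/2}\big\rceil .$$

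Eq. 5 holds because $\sum_q2^{-|q-\rho|/2}<7$. Here and below, the quantity inside the ceiling is at least $1$, so rounding costs at most a factor of two.

A record in batch $q$ takes at most $J_q=(d+1)(2^{q+r_0}+1)^d$ values, because its finer code determines its coarser one. The order of the records is irrelevant, so we store only their histogram. The number of histograms is at most $\binom{J_q+n_q}{n_q}$, and

$$\log_2\binom{J_q+n_q}{n_q}\le\min(J_q,n_q)\,\log_2\frac{2e\max(J_q,n_q)}{\min(J_q,n_q)} .$$

Up to constant factors, $J_q$ equals $n2^{d(q-\rho)}$ and $n_q$ equals $n2^{\rho-q+|q-\rho|/2}$. Using $J_q$ for $q\le\rho$ and $n_q$ for $q>\rho$, we get $\min(J_q,n_q)=O(n2^{-|q-\rho|/2})$. The logarithm is $O(1+|q-\rho|)$. Summing over $q$ gives $O(n)=O(2^{\alpha_1r})$ bits.

**Level 2 with $|S|=2$.** Here $\alpha_1=1$. Take $n_q=(R+1)4^R2^{-q}$, which satisfies Eq. 5. A record in batch $q$ has $O(2^q)$ bits. The total is $O((R+1)^24^R)=O(2^{\alpha_2r}\ell_2(r))$.

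**All other levels.** Now $\alpha_{k-1}\ge4/3$ and $\ell_k=\ell_{k-1}$. Take $n_q=\lceil4^R2^{-q}2^{(R-q)/6}\rceil$. Eq. 5 holds because $1/(1-2^{-1/6})<10$. A record in batch $q$ has $O(A_{k-1}2^{\alpha_{k-1}q}\ell_k(R))$ bits. The total is at most a constant times

$$A_{k-1}\,\ell_k(R)\,2^{(\alpha_{k-1}+1)R}\sum_{q=0}^R2^{-(\alpha_{k-1}-7/6)(R-q)}\le10\,A_{k-1}\,\ell_k(R)\,2^{\alpha_kR}.$$

Since $R-r$ is a constant and $\alpha_k\le2k$, we may take $A_k=C_*^kA_{k-1}$ for a constant $C_*$. Thus $A_l=2^{O(l^2)}$.

Finally, use the $r$-code at level $l$ with $r=\lceil\log_2(1/\epsilon)\rceil$, and return the optimal value for the prediction $\hat x$. By Lemma 1, the expected error is at most $2^{-r}\le\epsilon$. The length of the code is as claimed. □

By the same lemma, a policy that is optimal for $\hat x$ has expected loss at most $2\epsilon$.

The number of models that the decoder solves obeys the bound of Proposition 2 as well. At level 1, it solves at most two models for each distinct record. At higher levels, the count follows the same recursion as the length.

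For comparison, the I-PF has error of order at least $N^{-1/2}$ even when the other agent always plays $+1$ and only the mean of a fair sign $\chi(s)$ must be estimated. With the same $N$ at every level, it therefore needs at least order $\epsilon^{-2l}$ leaves. For three physical states and $l=3$, this is $\epsilon^{-6}$ particles, against an optimal $\Theta(\epsilon^{-10/3})$ bits.

## 8. The Role of the Perturbation

### 8.1 Sharing Bonuses Between Levels

One might prefer to draw the bonuses once for each agent and use them at all of that agent's levels. A nested belief can then track its own threshold, and no finite size suffices.

**Proposition 3** (Shared Bonuses). *Modify Definition 1 so that $\xi_0$ and $\xi_1$ are independent and $\xi_k=\xi_{k-2}$ for $k\ge2$. There is $\epsilon_0>0$, depending only on $\delta$, such that for every $l\ge3$ no representation with finitely many bits has accuracy $\epsilon_0$.*

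*Proof.* We use only two physical states, and the example with $d=1$. Level 0 beliefs then realize every constant $F_0\in[-1/2,1/2]$.

Let $o$ be uniform on $[-1/2,1/2]$, so that $\mathbb E_o\operatorname{sgn}(o+y)=2y$ for $|y|\le1/2$. The identity $\tau_0=-\frac12\mathbb E_o\operatorname{sgn}(o-\tau_0)$ shows that $\tau_0$ is a level 1 signal. By Lemma 2, the identity

$$\tau_0=\tfrac14\,\mathbb E_o\big[\operatorname{sgn}(o+\tau_0-\tau_1)-\operatorname{sgn}(o-\tau_0-\tau_1)\big]$$

shows that it is also a level 2 signal.

Lemmas 3 and 4 give level 2 codebooks with $\beta=c_0$ and arbitrarily large $M$. These involve only $\tau_0$ and $\tau_1$, which are still independent. By Lemma 2, some level 2 belief has $F_2=\tau_0+f_\sigma$. As $\tau_2=\tau_0$, its action on $D_q$ is $\sigma_q$.

At each higher level, take the point mass on state $1$ and the preceding belief. Then $F_l=\sigma_q$ on $D_q$. By Lemma 5 with $\Gamma=1$, accuracy $c_0/20$ requires $M/5$ bits for arbitrarily large $M$. □

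### 8.2 Filtering in a Fixed I-POMDP

When the frames are known, a filter must still summarize its prior before it sees the observations. The observations can play the part of the random problem.

Fix $d$ and $l$, and take $\delta=1/4$. We define a finite I-POMDP with an infinite discounted horizon and a single frame, shared by both agents at all levels.

- A physical state is $(s,k,\zeta,y)$, where $s\in S$, the label $k$ lies in $\{0,\dots,l\}$, and $\zeta$ and $y$ are corners of the box $W$.
- Actions do not affect transitions. The components $s$ and $k$ never change. At each step $y$ is redrawn uniformly, and then $\zeta$ is replaced by $y$ with probability $1/2$.
- Both agents observe $y$ and nothing else.
- The reward is given by the row of Table 1 for level $k$, with $\omega=\zeta$.

We regard each $b\in\mathcal B_l$ as a prior in this I-POMDP. Every level $k$ model is certain that the label is $k$, and that $\zeta$ and $y$ start at the lowest corner of $W$.

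A *$B$-bit filter* stores $B$ bits about $b$ at time zero, and may use random coins as in Definition 2. At time $t$, it estimates agent $i$'s expected reward for that step from these bits and the whole observation history. We do not charge for storing the history. The filter has *accuracy $\epsilon$* if, for every $b\in\mathcal B_l$, its expected absolute error has limit superior at most $\epsilon$ as $t\to\infty$.

**Proposition 4** (Filter Memory). *For this I-POMDP and this class of priors, the least $B$ for which a filter has accuracy $\epsilon$ satisfies the bounds of Propositions 1 and 2, with $|S|=d+1$ and with constants depending only on $d$.*

*Proof.* Given the observations, every model computes the same conditional mean of $\zeta^t$, namely

$$\omega^t=2^{-t}\zeta^0+\sum_{n=1}^t2^{-(t-n+1)}y^n .$$

The observations carry no information about $s$ or about the other agent's initial belief, and $\zeta^t$ is conditionally independent of both. Actions affect neither states nor observations, so each agent maximizes its immediate reward. The rewards in Table 1 are affine in $\omega$. By induction on the level, the models at time $t$ act according to Eq. 1 with parameter $\omega^t$. The quantity to be estimated is therefore $F_l(b)$ at $\omega^t$.

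The point $\omega^t$ determines the observation history. Its law is that of a uniform $\omega\in W$ rounded down to a grid with $2^t$ steps on each axis. Denote this rounding by $[\omega]_t$.

For the lower bound, use the codebook from the proof of Proposition 1, built for accuracy $4\epsilon$. It has finitely many beliefs and boxes. For large $t$, the error is at most $2\epsilon$ for each belief, and $\omega^t$ lies in each box with probability at least $\beta/(2M)$. Lemma 5 gives $B\ge M/5$.

For the upper bound, store the code of Proposition 2 for $\Lambda=2$, $T=1$ and $\eta=1$, and decode it at $\omega^t$. We claim that, for every $k$ and $b\in\mathcal B_k$, the value of $F_k(b)$ at $[\omega]_t$ converges almost surely to its value at $\omega$. This is clear for $k=0$. Since $F_k(b)$ does not depend on $\tau_k$, we have $F_k(b)\ne\tau_k$ almost surely. Convergence of $F_k$ thus implies convergence of $\bar a_k$. Fubini's theorem and dominated convergence then give the claim for $F_{k+1}$.

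The same induction applies to the decoder on any fixed string. It makes finitely many comparisons, each between some $\tau_k$ and a quantity that does not depend on $\tau_k$, and its other operations are continuous. By dominated convergence, the filter's expected error converges to the error for uniform $\omega$, which is at most $\epsilon$. □

## 9. Discussion

With independently perturbed rewards, we have determined the polynomial order of the size of a problem-independent representation of a nested belief. A particle tree with equal branching spends two powers of $1/\epsilon$ on each level. Sampling at several resolutions removes one of them, and no choice of particles, sharing of models, or other language removes the second. The hard beliefs also show that deeper levels need not matter less: the signals that decide their value become smaller with depth, and must be stored more precisely.

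These are worst-case results over priors. Decreasing the number of particles with depth may still work for structured priors, such as those that describe human reasoning. The upper bound concerns the value of the perturbed problem, which can differ substantially from that of the unperturbed one when many models are nearly indifferent. Its constants also grow rapidly with the horizon, so it does not address the curse of history.

Two questions remain open. We do not know whether the factor $\log^2(1/\epsilon)$ is needed for two physical states. Also, our decoder subtracts the predictions of coarse particles from those of fine ones. We do not know whether particle networks with nonnegative weights can attain the same exponent.
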